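# Square Root Growth of the Bias in Sample Tree Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the error of the sample tree algorithm of Fu and Jin grows with the horizon $T$. Every period contains a minimization over noisy estimates, which suggests a bias proportional to $T$. We show that the one-period errors instead add in quadrature. If the actions at a node are sampled independently, the mean absolute error from $n$ trees is at most a universal constant times $\sqrt{V_n/n}$. Here $V_n$ is the expected sum of the squared one-step ranges of the cost-to-go, over the distinct state-action pairs sampled in each period. The bound holds for every $n\ge1$, with no mixing or action gap assumption. For $S$ states, two actions, unit ranges and $n\ge S$, the worst-case bias has exact order $\sqrt{TS/n}$. If the actions at a node may be correlated, as the original algorithm permits, the exact order becomes $\min\{T,\sqrt{TS/n}+TS/n\}$. The additional term comes entirely from states visited exactly once.

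*Keywords:* stochastic dynamic programming; sample trees; optimization bias; common random numbers; branching processes.

*2020 Mathematics Subject Classification:* Primary 90C40; Secondary 65C05, 60J80.

## 1. Introduction

Suppose that a finite horizon Markov decision process (MDP) can be simulated, but that its transition probabilities are unavailable. Fu and Jin (2005) propose generating $n$ independent trees, sampling every feasible action once at every node. Branches are never recombined during simulation. During backward induction, however, the samples from all nodes with the same period and state are averaged. This averaging is introduced to prevent two such nodes from prescribing different actions. Correlation among the samples taken at a single node is permitted.

The resulting cost estimate is biased low, because each minimization favors actions whose samples were lucky. Our question is how this bias grows with the horizon $T$. Growth of order $T/\sqrt n$ would be natural, and it does occur if one minimizes the sample mean cost over policies on the same trees (Remark 4.1).

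We show that the averaging step changes the order of growth to $\sqrt T$. Informally, each choice offered to the optimizer also produces more nodes. These nodes must either occupy new states or be averaged with one another, so the opportunity to overfit is limited by the number of distinct states. Thus, with bounded state and action sets and bounded one-step ranges, even a single tree estimates the optimal cost per period with vanishing error as $T\to\infty$. This conclusion requires independent sampling at each node. With common random numbers, the worst-case long-run bias per period has order $\min\{1,S/n\}$, where $S$ is the number of states.

We now describe the closest earlier work. The bound of Fu and Jin (2005) concerns the selection of the first action, and its exponent decreases geometrically in $T$. The trees themselves are the trajectory trees of Kearns, Mansour, and Ng (2000), who prove uniform convergence of sample means over a class of policies. By Remark 4.1, such an argument cannot give an error smaller than order $T/\sqrt n$. The downward bias of sample optima is classical (Mak, Morton, and Wood 1999). The sharp theory of tabular reinforcement learning (Azar, Munos, and Kappen 2013, Yin and Wang 2021, Li et al. 2024) treats other sampling schemes. In particular, the instance-dependent bound of Yin and Wang adds standard errors across periods. Variances do add in the central limit theorem of Milz and Shapiro (2025), but there the problem is fixed, the optimal policy is unique, and $n\to\infty$, so the minimization bias disappears from the limit. Yue et al. (2026) study variance estimation for tree-based Q-factors. Sample sizes independent of the horizon are known for special models in pricing (Jin et al. 2024) and inventory (Xie, Ma, and Xin 2024). We know of no earlier bound for general MDPs in which the minimization bias grows in quadrature, or of an earlier result on how correlation affects this growth.

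Section 2 fixes the model and the algorithm. Section 3 gives the error bounds, Section 4 shows that they are sharp, and Section 5 notes extensions and limitations. The two maximal inequalities behind the bounds are proved in the appendices.

## 2. Problem Setting

In period $k=1,\dots,T$, the state $x$ belongs to a countable set $\mathcal S_k$, and an action $a$ is chosen from a finite set $\mathcal A_k(x)$. A cost $c_k(x,a)$ is incurred, and the next state has distribution $p_k(\cdot|x,a)$. Costs and the sizes of the action sets are bounded, and the discount factor is $\alpha\in(0,1]$. With $J_{T+1}=0$, the Q-factors and cost-to-go functions are

$$Q_k(x,a)=c_k(x,a)+\alpha\sum_y p_k(y|x,a)J_{k+1}(y),\qquad J_k(x)=\min_{a\in\mathcal A_k(x)}Q_k(x,a).\tag{1}$$

The algorithm treats each first-period action separately. We therefore assume that the initial state $x_1$ has a single action, and write $Q=J_1(x_1)$.

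Each of $n$ independent trees is generated as follows:

(i) The root is a period 1 node with state $x_1$.

(ii) A node with state $x$ in period $k<T$ has one child for each $a\in\mathcal A_k(x)$. The vector of the children's states is drawn from a law that depends only on $(k,x)$ and has marginals $p_k(\cdot|x,a)$. Different nodes make their draws independently.

We say that *siblings are independent* if every law in (ii) is a product law.

A *cell* is a pair $z=(k,x)$, and $N_z$ is the number of nodes in $z$ over all $n$ trees. If $N_z\ge1$, let $\widehat p_k(\cdot|x,a)$ be the empirical distribution of the $N_z$ states sampled from $z$ under action $a$. The algorithm solves (1) on the visited cells with $\widehat p$ in place of $p$. This gives an estimate $\widehat Q$ and a policy $\widehat\mu$. Ties, and actions in unvisited cells, are settled by a fixed rule.

For $z=(k,x)$ with $k<T$, define the *one-step range*

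$$b_z(a)=\alpha^k\sup\{J_{k+1}(y)-J_{k+1}(y'):\ p_k(y|x,a)>0,\ p_k(y'|x,a)>0\},$$

and let $b_z(a)=0$ in period $T$. Put $\beta_z=\sum_a b_z(a)^2$. Our bounds are stated in terms of

$$V_n=\sum_z\beta_z\,P(N_z\ge1),\qquad W_n=\sum_z\max_a b_z(a)\,P(N_z=1).\tag{2}$$

A cell is counted once in $V_n$, however many nodes it contains.

Nodes are named by their tree and by the actions leading to them. We write $va$ for the child of $v$ under action $a$, $v^-$ for the parent of $v$, and $u\le v$ if $u$ is $v$ or an ancestor of $v$. The first tree is $\mathcal T$, and its root is $o$. The states of all nodes in periods up to $k$ generate the $\sigma$-field $\mathcal F_k$. The letters $C$ and $c$ denote positive universal constants, which may change from line to line.

## 3. Sample Tree Error Bounds

Let $v=ua$ have state $y$, where $u$ lies in the cell $z=(k,x)$. Define

$$\eta_v=\alpha^k\Big(\sum_{y'}p_k(y'|x,a)J_{k+1}(y')-J_{k+1}(y)\Big),\qquad b_v=b_z(a),\qquad m_v=N_z.$$

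Thus $\eta_v$ measures the luck of the transition into $v$. Given $\mathcal F_k$, it has mean zero and lies in an interval of length $b_v$.

Let $g_k(x,a)=\alpha^{k-1}(Q_k(x,a)-J_k(x))\ge0$. Along any path $v_1<\dots<v_T$, with states $x_k$ and actions $a_k$, equation (1) telescopes to

$$\sum_{k=1}^T\alpha^{k-1}c_k(x_k,a_k)=Q+\sum_{k=1}^Tg_k(x_k,a_k)-\sum_{k=2}^T\eta_{v_k}.\tag{3}$$

This is the martingale decomposition used in information relaxation duality (Brown, Smith, and Sun 2010). For a policy $\mu$, let $G(\mu)$ and $\widehat G(\mu)$ be the expectations of $\sum_kg_k$ under $p$ and $\widehat p$, respectively. By (3), $G(\mu)$ is the excess of the expected cost of $\mu$ over $Q$.

Call $v$ *lone* if $m_v=1$. If $v$ is not lone, let $\zeta_v$ be the average of $\eta_{v'}$ over the *other* $m_v-1$ nodes $v'$ sampled from the same cell under the same action. If $v$ is lone, let $\zeta_v=0$. Define the nonnegative random variables

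$$Y=\max_{v\in\mathcal T}\sum_{o<u\le v}\zeta_u,\qquad Y'=\max_{v\in\mathcal T}\sum_{o<u\le v}\eta_u\mathbf 1\{u\text{ is lone}\}.$$

The first lemma reduces the problem to these two maxima. It rests on a Rao–Blackwell representation of the kind used for policy evaluation by Grünewälder and Obermayer (2011).

**Lemma 3.1:** Let $\mathcal D$ be the $\sigma$-field that records, for each cell, the multiset of vectors drawn by its nodes. Then $E\widehat Q\le Q$, and

$$Q-\widehat Q+\widehat G(\widehat\mu)\le E[Y+Y'\mid\mathcal D].\tag{4}$$

*Proof.* The probability of a forest is a product over its nodes, and so it depends only on the multisets. Given $\mathcal D$, all compatible forests are therefore equally likely. A compatible forest is built period by period, by assigning the multiset of each cell to the nodes of that cell. The number of possible assignments in a period does not depend on the earlier assignments. Hence, given $\mathcal D$ and $\mathcal F_k$, the assignment in period $k$ is uniform.

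Follow a $\mathcal D$-measurable policy down $\mathcal T$. By the preceding paragraph, the states on this path form a Markov chain with transitions $\widehat p$, conditionally on $\mathcal D$. Let $v$ be the period $k+1$ node of the path, and let $\bar\eta$ be the average luck of all $m_v$ samples of the transition into $v$. Then $E[\eta_v\mid\mathcal D,\mathcal F_k]=\bar\eta$. If $m_v\ge2$, the variable

$$\zeta_v=(m_v\bar\eta-\eta_v)/(m_v-1)$$

has the same conditional mean.

Now take the policy $\widehat\mu$, and take expectations in (3) given $\mathcal D$. The left side becomes $\widehat Q$, and the sum of the $g_k$ becomes $\widehat G(\widehat\mu)$. At each node that is not lone, we may replace $\eta_v$ by $\zeta_v$. The resulting sum is at most $Y+Y'$, which proves (4).

Finally, $\widehat Q$ is at most the cost under $\widehat p$ of a true optimal policy. That cost is the conditional mean, given $\mathcal D$, of the cost of the policy's path in $\mathcal T$. Its expectation is $Q$. □

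The tree $\mathcal T$ may have exponentially many paths. The next two lemmas bound $Y$ and $Y'$ without reference to their number.

**Lemma 3.2:** For any joint laws of siblings, $EY\le C\sqrt{V_n/n}$.

*Proof.* This is proved in Appendix A. □

**Lemma 3.3:** If siblings are independent, then $EY'\le C\sqrt{V_n/n}$.

*Proof.* This is proved in Appendix B. □

The main theorem follows. With independent siblings, it bounds the error as though $\widehat Q$ were an unbiased average of $n$ observations of variance $V_n$.

**Theorem 3.1:** For every $n\ge1$, if siblings are independent, then

$$0\le Q-E\widehat Q\le E|\widehat Q-Q|\le C\sqrt{\frac{V_n}{n}}.\tag{5}$$

For arbitrary joint laws of siblings,

$$0\le Q-E\widehat Q\le E|\widehat Q-Q|\le C\sqrt{\frac{V_n}{n}}+\frac{2W_n}{n}.\tag{6}$$

*Proof.* Since $E\widehat Q\le Q$ and $\widehat G\ge0$, Lemma 3.1 gives

$$E|\widehat Q-Q|\le2E(Q-\widehat Q)^+\le2EY+2EY'.$$

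Lemmas 3.2 and 3.3 now give (5). For (6), note that $Y'$ is at most the sum of $\max_ab_z(a)$ over the cells that contain exactly one node, that node being in $\mathcal T$. By symmetry among the trees, $EY'\le W_n/n$. □

**Remark 3.1:** With at most $S$ states per period, at most $A$ actions per state, and one-step ranges at most $B$, the right side of (5) is at most $CB\sqrt{SAT/n}$. For countably many states, $P(N_z\ge1)/n$ is at most the smaller of $1/n$ and $P(\mathcal T\text{ visits }z)$. Dominated convergence then shows that both bounds tend to zero as $n\to\infty$. The term $W_n/n$ is a weighted version of the expected missing mass estimate of Good (1953).

The same leading term governs the quality of the estimated policy.

**Corollary 3.1:** Suppose that siblings are independent, the set $\mathcal U$ of policies is finite, and $\sum_kg_k\le\Gamma$ on every path, where $\Gamma>0$. Then

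$$E\,G(\widehat\mu)\le C\sqrt{\frac{V_n}{n}}+\frac{2\Gamma\log|\mathcal U|}{n}.$$

*Proof.* Fix $\mu$. By the proof of Lemma 3.1, applied to each tree, $\widehat G(\mu)$ is the conditional mean given $\mathcal D$ of an average of $n$ i.i.d. variables in $[0,\Gamma]$ with mean $G(\mu)$. Jensen's inequality and the bound $e^{-s}\le1-s/2$ on $[0,1]$ give

$$E\exp\{n(G(\mu)/2-\widehat G(\mu))/\Gamma\}\le1.$$

Summing over $\mu$ and using Jensen's inequality again, we obtain $E[G(\widehat\mu)/2-\widehat G(\widehat\mu)]\le\Gamma\log|\mathcal U|/n$. Lemmas 3.1–3.3 give $E\widehat G(\widehat\mu)\le C\sqrt{V_n/n}$. □

## 4. Sharpness of the Bounds

Let $\mathcal M(S,T)$ be the class of problems with $\alpha=1$, horizon $T$, costs in $[0,1]$, at most $S$ states per period, at most two actions per state, and one-step ranges at most one. We write $\asymp$ for equality up to universal constant factors.

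If $X$ and $X'$ are independent binomial$(M,1/2)$ variables, then

$$\frac M2-E\min(X,X')=\frac M2\binom{2M}{M}4^{-M}\ge\frac{\sqrt M}{4}.\tag{7}$$

**Theorem 4.1:** Let $S,T\ge4$. With independent siblings and $n\ge S$,

$$\sup_{\mathcal M(S,T)}(Q-E\widehat Q)\asymp\sqrt{TS/n}.\tag{8}$$

If the supremum also ranges over the joint laws of siblings, then for all $n\ge1$,

$$\sup(Q-E\widehat Q)\asymp\min\Big\{T,\ \sqrt{TS/n}+TS/n\Big\}.\tag{9}$$

*Proof.* The upper bounds follow from Theorem 3.1, since $V_n\le2TS$, $W_n\le TS$ and $Q-\widehat Q\le T$.

For the lower bound in (8), let $d=\lfloor S/4\rfloor$. The first transition selects one of $d$ states uniformly. Each of these states has two actions, and each action leads to its own chain, which contains no further decisions. In each of periods $3,\dots,T$, a chain has two states, with costs 0 and 1, and a fair coin selects between them.

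The estimate for a chain is the sample mean of its path costs. If $N$ is the number of trees reaching a given period 2 state, then (7) gives

$$Q-E\widehat Q\ge\frac d{4n}E\sqrt{N(T-2)}.$$

Here $N$ is binomial$(n,1/d)$ and $n\ge d$. By Hölder's inequality, $E\sqrt N\ge(EN)^{3/2}(EN^2)^{-1/2}\ge\sqrt{n/(2d)}$. This proves (8).

For (9), it remains to exhibit a bias of at least $cT\min\{1,S/n\}$. Take $d=S-2$ *live* states of cost 0, a *lost* state of cost 1, and an absorbing state of cost $1/2$. The lost state leads to the absorbing state. The two actions at a live state are guesses of a fair coin. A correct guess leaves the state unchanged, and a wrong guess leads to the lost state. Both actions at a node are simulated with the same coin.

The first transition leads to each live state with probability $1/n'$, where $n'=\max(n,d)$, and otherwise to the absorbing state. The costs-to-go in period $k\ge2$ are

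$$J_k(\text{live})=\frac{T-k}2,\qquad J_k(\text{absorbing})=\frac{T-k}2+\frac12,\qquad J_k(\text{lost})=\frac{T-k}2+1,$$

so this problem belongs to $\mathcal M(S,T)$.

In every visited live cell, one of the guesses is correct for at least half of the nodes. Backward induction therefore shows that no estimated cost-to-go in periods $2,\dots,T$ exceeds the true one. A live node has exactly one live child. Hence a live state that holds one node in period 2 holds one node in every later period, and its estimated cost-to-go is zero. A given live state holds exactly one node with probability

$$\frac n{n'}\Big(1-\frac1{n'}\Big)^{n-1}\ge\frac n{en'}.$$

It follows that

$$Q-E\widehat Q\ge\frac dn\cdot\frac n{en'}\cdot\frac{T-2}2=\frac{T-2}{2e}\min\{1,d/n\}.\qquad\square$$

**Remark 4.1:** The averaging step is essential. Let $T=2d+1$ and $\alpha=1$, with independent siblings and no first-period cost. Each even period has one state, with two actions of costs 0 and $\epsilon=1/(8\sqrt n)$. Either action leads to a state of cost 0 or 1, chosen by a fair coin. A policy is a sequence $\sigma\in\{0,1\}^d$, where $|\sigma|$ counts the costly actions. Its sample mean cost on the $n$ trees is $Q+\epsilon|\sigma|-\bar\eta(\sigma)$, where $\bar\eta(\sigma)$ is the average total luck of its paths.

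Choosing the luckier action round by round yields $E\bar\eta\ge d/(4\sqrt n)$, by (7). So the minimum of the sample mean has bias at least $d/(8\sqrt n)$, and its minimizer $\widehat\sigma$ satisfies $E\bar\eta(\widehat\sigma)\ge d/(8\sqrt n)$. By Hoeffding's lemma (stated in Appendix A),

$$E\sum_\sigma64^{-|\sigma|}e^{\sqrt n\,\bar\eta(\sigma)/2}\le e^{d/64+d/32}.$$

Jensen's inequality then gives $E|\widehat\sigma|\ge d/(64\log64)$. Thus minimizing the sample mean gives a bias and an expected excess cost that are both at least $cT/\sqrt n$. On the same trees, $\widehat Q$ has error $O(\sqrt{T/n})$ for all $n$, and $\widehat\mu$ has expected excess cost $O(\sqrt{T/n})$ for $n\ge T^{3/2}$.

## 5. Extensions

Lemmas 3.2 and 3.3 use only the centering and the ranges of the $\eta_v$. This gives two further results.

- *Games.* Theorem 3.1's bounds on $E|\widehat Q-Q|$ remain valid when some cells are controlled by a maximizing opponent. In Lemma 3.1, follow the estimated policy of the minimizer and a true optimal policy of the maximizer. This gives $Q-\widehat Q\le E[Y+Y'\mid\mathcal D]$. Negating the costs gives the bound in the other direction.

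- *Branching random walks.* Take $n=1$ and let the state record the entire history, so that every non-root node is lone. Lemma 3.3 then bounds the expected maximum of a branching random walk by $C(E\sum_vb_v^2)^{1/2}$. The steps must be centered and independent across siblings, but the number of children may depend on the path.

Our bounds count trees, as do those of Fu and Jin, and do not count simulator calls. In optimal stopping a tree requires only one simulated path, but in general its size can be exponential in $T$. We have not determined the optimal dependence on the number of actions, the order of the left side of (8) when $n$ is much smaller than $S$, or the best second term in Corollary 3.1.

## Appendix A. Proof of Lemma 3.2

The difficulty is that the samples determine both the luck on a path and the amount of later averaging. We first bound the luck along the ancestry of a node in a specified cell, in the spirit of the spine method of Lyons, Pemantle, and Peres (1995). We then pass to all paths by chaining.

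We use the lemma of Hoeffding (1963): a centered variable $X$ lying in an interval of length $b$ satisfies $Ee^{\lambda X}\le e^{\lambda^2b^2/8}$.

For non-root $v\in\mathcal T$, let $w_v=b_v^2/m_v$. Call a bounded family $(\lambda_v)$ *predictable* if $\lambda_v$ is $\mathcal F_k$-measurable whenever $v$ is in period $k+1$. For such a family and such a node,

$$E[e^{2\lambda_v\zeta_v}\mid\mathcal F_k]\le e^{\lambda_v^2w_v}.\tag{10}$$

This is trivial if $m_v=1$. Otherwise it follows from Hoeffding's lemma and $m_v-1\ge m_v/2$. Define

$$L(v)=\exp\sum_{o<u\le v}\big(\lambda_u\zeta_u-\lambda_u^2w_u/2\big),$$

and let $K_z$ be the number of nodes of $\mathcal T$ in the cell $z$.

**Lemma A1:** For every predictable family, every cell $z$ in a period $h<T$, every action $a$ at $z$, and every $t\ge1$,

$$E\Big[\frac t{(K_z+t)^2}\sum_{v\in\mathcal T\cap z}L(va)\Big]\le E\frac{K_z}{K_z+t}.$$

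*Proof.* Fix $s\in(0,1)$. For $v\in\mathcal T$ in period $k\le h$, let $K(v)$ count the nodes $u\ge v$ in $z$, and put $q(v)=E[s^{K(v)}\mid\mathcal F_k]$. This is a function of the cell of $v$. For $k<h$, the product $\widetilde q(v)=\prod_{a'}q(va')$ has conditional mean $q(v)$ given $\mathcal F_k$. Define

$$Z_k=\sum_vL(v)(1-q(v))\prod_{u\ne v}q(u)^{1/2},$$

where $u$ and $v$ range over the period $k$ nodes of $\mathcal T$. We claim that $Z_1,\dots,Z_h$ is a supermartingale.

The term of $Z_{k+1}$ belonging to a child $v'$ of $v$ is $L(v)$ times

$$\Big[(1-q(v'))\prod_{v''}q(v'')^{1/2}\Big]\cdot\Big[e^{\lambda_{v'}\zeta_{v'}-\lambda_{v'}^2w_{v'}/2}\prod_{u\ne v}\widetilde q(u)^{1/2}\Big],$$

where $v''$ ranges over the other children of $v$. Given $\mathcal F_k$, the first bracket depends only on the draw at $v$. The second depends only on draws at other nodes, because $\zeta_{v'}$ omits the draw at $v$. The brackets are thus conditionally independent. By the Cauchy–Schwarz inequality and (10), the second has conditional mean at most $\prod_{u\ne v}q(u)^{1/2}$.

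For $q_1,\dots,q_d\in[0,1]$, the inequality of arithmetic and geometric means gives

$$\sum_i(1-q_i)\prod_{j\ne i}q_j^{1/2}\le\frac12\sum_i(1-q_i)\Big(\prod_{j<i}q_j+\prod_{j>i}q_j\Big)=1-\prod_jq_j.$$

So the first brackets, summed over the children of $v$, total at most $1-\widetilde q(v)$, which has conditional mean $1-q(v)$. This proves the claim.

Now $Z_1=1-Es^{K_z}$ and $Z_h\ge(1-s)s^{K_z-1}\sum_{v\in\mathcal T\cap z}L(v)$. Also, $E[L(va)\mid\mathcal F_h]\le L(v)$ by (10). Hence

$$E\Big[(1-s)s^{K_z-1}\sum_{v\in\mathcal T\cap z}L(va)\Big]\le1-Es^{K_z}.$$

Integrate against $ts^{t-1}ds$ on $(0,1)$. The right side becomes $E[K_z/(K_z+t)]$. When $K_z\ge1$, the coefficient on the left becomes $t/[(K_z+t-1)(K_z+t)]\ge t/(K_z+t)^2$. □

The next lemma combines these estimates into a single random measure on $\mathcal T$.

**Lemma A2:** There are random masses $\nu_v\ge0$ on the non-root nodes of $\mathcal T$, and a random variable $\Lambda\ge0$, with the following properties.

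(i) $E\sum_v\nu_vL(v)\le4V_n/n$ for every predictable family.

(ii) $E\Lambda\le CV_n/n$.

(iii) $\sum_{v\in\mathcal P}w_v\le2\big(\Lambda\sum_{v\in\mathcal P}\nu_v\big)^{1/2}$ for every set $\mathcal P$ of non-root nodes on one path.

*Proof.* Fix a cell $z$ and write $K=K_z$. Let

$$\epsilon_z=\min\{1/n,\,P(K\ge1)\}\le2P(N_z\ge1)/n.$$

For each integer $j\ge1$, let $t_j=t_j(z)$ be the least $t\ge1$ with $E[K/(K+t)]\le j/n$. Then

$$\frac{P(K\ge1)}{2t_j}\le E\frac K{K+t_j}\le j\epsilon_z.\tag{11}$$

Let $I=I_z$ be the least $j$ with $t_j\le N_z-K+1$. It exists because $t_n=1$, and it is independent of $\mathcal T$.

We next bound the tail of $I$. If $I>j$, then $t_j>1$, so $n\ge2$ and $E[K/(K+t_j)]=j/n$. Let $K^{(i)}$ be the number of nodes of tree $i$ in $z$. On the event $\{I>j\}$, the sum $\Sigma=\sum_{i=2}^nK^{(i)}/(K^{(i)}+t_j)$ is at most $(N_z-K)/t_j<1$. Its terms are independent and lie in $[0,1]$, and its mean is at least $j/2$. Therefore

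$$P(I>j)\le e\,Ee^{-\Sigma}\le e^{1-j/4},$$

and in particular $EI^4\le C$.

For $v$ with parent in the cell $z$, define

$$\nu_v=b_v^2\sum_{j\ge1}\frac{t_j(z)}{j^3(K_z+t_j(z))^2},\qquad\text{and let}\qquad\Lambda=\sum_z\beta_z\mathbf 1\{K_z\ge1\}\frac{I_z^3}{t_{I_z}(z)}.$$

By Lemma A1 and (11), the expectation in (i) is at most $\sum_z\beta_z\epsilon_z\sum_jj^{-2}\le4V_n/n$. By independence and (11), $E\Lambda\le2\sum_z\beta_z\epsilon_zEI_z^4$, which gives (ii).

Finally, $K+t_I\le N_z+1\le2N_z$ in a visited cell, so

$$w_v\le\frac{2b_v^2}{K+t_I}\le2\,\nu_v^{1/2}\Big(\frac{b_v^2I^3}{t_I}\Big)^{1/2}.$$

A path meets each cell at most once, so (iii) follows from the Cauchy–Schwarz inequality. □

We can now prove Lemma 3.2. Fix $r>0$, and put

$$\tau(v)=\sum_{o<u\le v}w_u,\qquad \ell_i=2r4^{-i},\qquad\delta_i=\sqrt{20(i+1)\ell_i}\quad(i\ge0).$$

For integers $0\le h<4^i$, say that a non-root node $u$ is in the *window* $(i,h)$ if

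$$[\tau(u^-),\tau(u)]\subseteq[h\ell_i,(h+2)\ell_i].$$

Membership of a window is predictable. Let $F_{i,h}(v)$ be the sum of $\zeta_u$ over the nodes $u\le v$ in this window. Call $v$ *$i$-bad* if $|F_{i,h}(u)|>\delta_i$ for some $h$ and some $u\le v$.

Fix $i$, $h$ and a sign. Let $\lambda_u=\pm\delta_i/(2\ell_i)$ if $u$ is in the window and $\pm F_{i,h}\le\delta_i$ at every proper ancestor of $u$. Let $\lambda_u=0$ otherwise. If $\pm F_{i,h}(u)>\delta_i$ for some $u\le v$, then

$$L(v)\ge\exp\Big(\frac{\delta_i^2}{2\ell_i}-\frac{\delta_i^2}{4\ell_i}\Big)=e^{5(i+1)}.$$

By Lemma A2(i), the expected $\nu$-mass of the $i$-bad nodes is at most $2\cdot4^i\cdot e^{-5(i+1)}\cdot4V_n/n$. Since $64e^{-5}<1/2$, Markov's inequality shows that the following all hold outside an event of probability $CV_n/(nr)$:

$$\Lambda\le r,\qquad\sum_v\nu_v\le r,\qquad\sum_{v\ i\text{-bad}}\nu_v\le16^{-i-1}r\quad\text{for all }i\ge0.\tag{12}$$

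For the middle condition we have used Lemma A2(i) with $\lambda=0$.

Assume (12), and consider any path from the root. The quantity $R(v)=\sum_{u\ge v}\nu_u$ is nonincreasing along it. Divide its non-root nodes into the consecutive segments

$$\mathcal P_i=\{v:\ 16^{-i-1}r<R(v)\le16^{-i}r\},\qquad i\ge0.$$

Nodes with $R(v)=0$ have $b_v=0$, hence $\zeta_v=0$, and may be ignored.

By Lemma A2(iii), the whole path has $w$-length at most $2r=4^i\ell_i$, and $\mathcal P_i$ has $w$-length at most $\ell_i$. Thus a nonempty $\mathcal P_i$ lies in a single window $(i,h)$. Its last node $v$ cannot be $i$-bad. If it were, all nodes $u\ge v$ would be $i$-bad, and their mass $R(v)$ would violate (12). Hence $\sum_{u\in\mathcal P_i}\zeta_u\le2\delta_i$.

It follows that $Y\le2\sum_i\delta_i\le C\sqrt r$ under (12). We have shown that $P(Y>C\sqrt r)\le CV_n/(nr)$ for all $r>0$. Integrating this tail bound proves the lemma. □

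## Appendix B. Proof of Lemma 3.3

Siblings are independent throughout this appendix. The key step converts a sum over nodes into one correlation with a sum of orthogonal variables. O'Donnell and Servedio (2007) use a similar step to bound the influences of monotone functions computed by decision trees.

For a set $\mathcal W$ of nodes, let $\Phi(\mathcal W)$ be the sum of $\beta_z$ over the cells that $\mathcal W$ meets. Define

$$\rho_v=\Phi(\text{all nodes of the }n\text{ trees})-\Phi(\{u:u\not\ge v\}).$$

Thus $\rho_v$ is the total weight of the cells visited only by $v$ and its descendants. Three properties follow from the definition.

(P1) The sum of $b_{v'}^2$ over the lone nodes $v'>v$ is at most $\rho_v$.

(P2) $\sum_a\rho_{va}\le\rho_v$. Likewise, the values of $\rho$ at the $n$ roots sum to at most $\Phi(\text{all nodes})$, so $E\rho_o\le V_n/n$.

(P3) If $u<v$, then $\rho_u-\rho_v$ is a function of the states of the nodes $v'\not\ge v$.

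Let $\mathcal G_u$ be generated by the states of all nodes, in all periods, except the proper descendants of $u$. Put

$$Y_u=\max_{v\ge u}\sum_{u<v'\le v}\eta_{v'}\mathbf 1\{v'\text{ is lone}\}.$$

**Lemma B1:** For every node $u$ and every $r>0$,

$$P(Y_u>32\sqrt r\mid\mathcal G_u)\le\frac2r\,E[\min(\rho_u,2r)\mid\mathcal G_u].$$

*Proof.* We use backward induction on the period of $u$. In period $T$, $Y_u=0$. For the induction step, write $E_u$ and $P_u$ for conditioning on $\mathcal G_u$, and set $f(s)=\min(s,2r)$ and $\delta=8\sqrt r$.

Working downward from $u$, we define a set $\mathcal E$ of nodes and the partial sums

$$F(v)=\sum_{u<v'\le v,\ v'\in\mathcal E}\eta_{v'}.$$

A node $v>u$ belongs to $\mathcal E$ if the following three conditions hold:

(a) $v$ is lone;

(b) the sum of $b_{v'}^2$ over all lone $v'>u$, in periods up to and including that of $v$, is at most $r$;

(c) $F(v^-)<\delta$.

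Membership of $\mathcal E$ is predictable. By (P1) and (b),

$$\sum_{v\in\mathcal E}b_v^2\le\min(\rho_u,r).\tag{13}$$

Let $\mathcal H=\{v\in\mathcal E:F(v)\ge\delta\}$. No node of $\mathcal H$ is an ancestor of another, and $F$ is constant below each of them. For $v\ge u$, put $\pi_v=f(\rho_u)-f(\rho_u-\rho_v)$. We first show that

$$E_u\sum_{v\in\mathcal H}\pi_v\le\tfrac14E_uf(\rho_u).\tag{14}$$

The map $s\mapsto f(\rho_u)-f(\rho_u-s)$ is convex and nondecreasing, and it vanishes at zero. By (P2), the numbers $\pi_v-\sum_a\pi_{va}$ are therefore nonnegative. Their sum over any subtree equals the value of $\pi$ at its root. Summation by parts and the inequality $((x+y)^+)^2\le(x^++y)^2$ give

$$\delta^2\sum_{v\in\mathcal H}\pi_v\le\sum_{v\ge u}\Big(\pi_v-\sum_a\pi_{va}\Big)\big(F(v)^+\big)^2\le\sum_{v\in\mathcal E}\pi_v\big(2F(v^-)^+\eta_v+b_v^2\big).\tag{15}$$

Since $\pi_v\le f(\rho_u)$, the terms involving $b_v^2$ total at most $rf(\rho_u)$.

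For the remaining terms, fix $v$ and condition on the states of all nodes $v'\not\ge v$. Because siblings are independent, $\eta_v$ still has mean zero. The quantities $\mathbf 1\{v\in\mathcal E\}$ and $F(v^-)$ are now fixed, and by (P3) so is $f(\rho_u-\rho_v)$. We may therefore replace $\pi_v$ by $f(\rho_u)$ in expectation:

$$E_u\sum_{v\in\mathcal E}\pi_v\,2F(v^-)^+\eta_v=E_u[f(\rho_u)X],\qquad X=\sum_{v\in\mathcal E}2F(v^-)^+\eta_v.$$

The summands of $X$ are orthogonal. Across periods this follows from predictability, and within a period it follows from conditional independence. Also, $\eta_v$ has conditional variance at most $b_v^2/4$, and $F(v^-)^+<\delta$ on $\mathcal E$. By (13), $E_uX^2\le\delta^2E_uf(\rho_u)$. Since $f^2\le2rf$, the Cauchy–Schwarz inequality gives

$$E_u[f(\rho_u)X]\le\delta\sqrt{2r}\,E_uf(\rho_u).$$

Substituting in (15) proves (14), because $(\delta\sqrt{2r}+r)/\delta^2=(8\sqrt2+1)/64<1/4$.

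Now suppose that $\rho_u\le r$ and $Y_u>32\sqrt r$. By (P1), condition (b) always holds, and $|\eta_v|\le\sqrt r$ at every lone $v>u$. A maximizing path therefore passes through a node $v\in\mathcal H$ with $F(v)<9\sqrt r$. This node satisfies

$$Y_v>23\sqrt r>32\sqrt{r/2}\qquad\text{and}\qquad\rho_u-\rho_v\le r.$$

The event $\{v\in\mathcal H,\ \rho_u-\rho_v\le r\}$ belongs to $\mathcal G_v$, and $\mathcal G_v\supseteq\mathcal G_u$. Applying the induction hypothesis at $v$, with $r/2$ in place of $r$, we obtain

$$
\begin{aligned}
P_u(Y_u>32\sqrt r,\ \rho_u\le r)&\le\frac4rE_u\sum_{v\in\mathcal H}\mathbf 1\{\rho_u-\rho_v\le r\}\min(\rho_v,r)\\
&\le\frac4rE_u\sum_{v\in\mathcal H}\pi_v\\
&\le\frac1rE_uf(\rho_u).
\end{aligned}
$$

The second inequality follows from the definitions of $f$ and $\pi_v$, and the third is (14). Adding $P_u(\rho_u>r)\le E_uf(\rho_u)/r$ completes the induction. □

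Since $Y'=Y_o$, Lemma B1 and (P2) give $P(Y'>32\sqrt r)\le2V_n/(nr)$ for all $r>0$. Integrating this tail bound proves Lemma 3.3. □
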